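# Exact Penalty and its Stability under Uniformly Small Nonconvex Perturbations of Convex Constraints

Claude

*Autonomous unpublished manuscript*

We consider Lipschitz objective functions and finitely many convex constraint functions on a Banach space. The constraint functions are bounded on bounded sets and have a Slater point. Exact penalty is known to survive uniformly small convex perturbations of such constraints, and we ask how much convexity the perturbed constraints must retain.

For convexity along a cone of directions we find a constraint qualification which implies stability. If it fails, arbitrarily small perturbations destroy exact penalty, provided that the cone is regular and that either it is a finite union of subspaces or the space has an equivalent 2-uniformly convex norm. These provisos are automatic in finite dimensions. In $\mathbb R^d$ we also answer the question for closed monotone conditions on the Hessian which admit all convex functions and are either homogeneous or rotation invariant.

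*Keywords:* Approximate solution, constraint qualification, directional convexity, penalty function, viscosity subsolution

*Mathematics Subject Classification:* 90C31, 49K40, 26B25, 46B03

## 1. Introduction

Exact penalization goes back to Eremin [9] and Zangwill [19]; see [5] for a survey. It replaces the problem

$$(P)\qquad g_0(x)\to\min\quad\text{subject to } g_i(x)\le 0,\ i=1,\dots,n,$$

on a Banach space $X$ by the unconstrained minimization of $g_0+\lambda\sum_{i=1}^n\max\{g_i,0\}$. The generalized exact penalty property means that, for large $\lambda$, approximate solutions of the second problem lie near approximate solutions of the first.

Zaslavski [20] proved that one penalty coefficient serves all problems whose constraints are close to a given convex system with a Slater point. Closeness has two meanings in his paper. In [20, Theorem 2.3] it is measured only in the uniform norm, but the perturbed constraints must be convex. In [20, Theorem 4.1], where $n=1$, a nonconvex term is allowed, but its Lipschitz constant must be small. Some restriction is needed, since an arbitrary uniformly small perturbation can create a local minimum of a constraint function.

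This suggests the following question. *How much convexity must the perturbed constraints retain in order that uniform closeness be enough?* For instance, is convexity in each variable separately sufficient? Is it sufficient that the negative eigenvalues of the Hessian be small compared with the positive ones? Our answers are as follows.

1. For perturbations which are convex along a cone $D$ of directions, a directional form of the Slater condition implies stability. For a regular cone it is also necessary, if $D$ is a finite union of subspaces or $X$ has an equivalent 2-uniformly convex norm (Theorem 2.1). In every space without such a norm, necessity fails for some regular cone (Theorem 2.5).

2. In $\mathbb R^d$, consider closed monotone conditions on the Hessian which admit all convex functions. Among the homogeneous ones, convexity is the only condition for which a Slater point always suffices (Theorem 5.1 and Corollary 5.2).

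3. The rotation invariant conditions of this kind obey a sharp integral test (Theorem 5.3). For example, let $d\ge2$ and require $\lambda_{\min}\ge-\psi(\max\{\lambda_{\max},0\})$ of the Hessian. If $\psi(t)=t/\log^2(10+t)$, every system is stable. If $\psi(t)=t/\log(10+t)$, no system whose feasible set differs from $\mathbb R^d$ is stable.

In the unstable cases we construct arbitrarily close problems which have no exact penalty coefficient at all. In the stable cases we also allow an added term with small Lipschitz constant. Thus the restriction $n=1$ of [20, Theorem 4.1] is removed for the data considered here. These data are finite and Lipschitz on a large ball; we do not treat the extended-valued constraints and non-Lipschitz objectives admitted in [20].

Stability of exact penalty for locally Lipschitz problems is studied in [21]. The related stability of error bounds for convex inequalities is analyzed in [13, 15, 18], where perturbations are measured by their slopes and not only by their values. Attouch's theorem [1] and its nonconvex extensions [16, 22] derive convergence of subdifferentials from convergence of functions. That conclusion is false for separately convex functions, and this is why a new constraint qualification appears. Directional convexity is studied in [3, 14], and the language of Section 5 is that of Harvey and Lawson [10, 11]. To our knowledge the question above has not been considered before.

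## 2. Preliminaries and the main result

Let $X\ne\{0\}$ be a real Banach space. Denote by $B(x,r)$ the closed ball with center $x$ and radius $r$, and put $t^+=\max\{t,0\}$.

A *Slater system* consists of convex functions $f_1,\dots,f_n:X\to\mathbb R$ which are bounded on bounded sets, and a point $\theta$ with $f_i(\theta)<0$ for all $i$. The functions $f_i$ are then Lipschitz on bounded sets. We fix a Slater system and set

$$f=\max_i f_i,\qquad A=\{x\in X: f(x)\le0\}.$$

Let $M>\|\theta\|$ and $M_1>0$. Denote by $\mathcal A(M,M_1)$ the set of all $g_0:X\to\mathbb R\cup\{\infty\}$ which are finite and $M_1$-Lipschitz on $B(0,M+1)$ and satisfy

$$g_0(x)\ge g_0(\theta)+1\quad\text{whenever }\|x\|>M.\tag{1}$$

Every coercive function which is Lipschitz on bounded sets belongs to one of these sets.

Let $\mathcal G$ be a class of real functions on $X$ and let $r>0$. Denote by $\mathcal U_i(\mathcal G,M,r)$ the set of all $g:X\to\mathbb R$ for which there is $h\in\mathcal G$ such that, on $B(0,M+2)$,

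$$|h-f_i|\le r,\qquad |g-h|\le r,\qquad g-h\text{ is $r$-Lipschitz}.\tag{2}$$

Perturbations of the right-hand sides correspond to constant $g-h$.

We call the system **$\mathcal G$-stable** if for all $M>\|\theta\|$ and $M_1>0$ there are $\Lambda,r>0$ with the following property. Let $g_0\in\mathcal A(M,M_1)$, $g_i\in\mathcal U_i(\mathcal G,M,r)$ and $\lambda_i\ge\Lambda$ for $i=1,\dots,n$, and put

$$\Psi=g_0+\sum_{i=1}^n\lambda_i g_i^+,\qquad A'=\{x:g_i(x)\le0,\ i=1,\dots,n\}.$$

If $\epsilon\in(0,1)$ and $\Psi(x)\le\inf\Psi+\epsilon$, then there is $y\in A'$ such that

$$\|y-x\|\le\epsilon,\qquad g_0(y)\le\inf_{A'}g_0+\epsilon.\tag{3}$$

This is the property considered in [20], with the explicit choice $\delta=\epsilon$.

We call the system **$\mathcal G$-fragile** if there is $M>\|\theta\|$ with the following property. For every $r>0$ there are $g_0\in\mathcal A(M,2)$ and $g_1,\dots,g_n\in\mathcal G$ such that $|g_i-f_i|\le r$ on $B(0,M+2)$, $g_i(\theta)<0$, and

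$$\inf_X\Big(g_0+\lambda\sum_{i=1}^n g_i^+\Big)<\inf_{A'}g_0\quad\text{for every }\lambda>0.\tag{4}$$

A fragile system is not stable. Indeed, if $\theta\in A'$, then (1) places the point $x$ of (3) in $B(0,M)$. Hence (3) yields $\inf_{A'}g_0\le\inf\Psi+(1+M_1)\epsilon$ for every $\epsilon\in(0,1)$, contrary to (4).

A *cone of directions* is a nonempty set $D\subset X$ with $tD\subset D$ for all real $t$. Put $D_1=D\cap B(0,1)$ and let $Y$ be the closed linear span of $D$. We call $D$ *regular* if

$$Y\cap B(0,\beta)\subset\operatorname{conv}D_1\quad\text{for some }\beta>0.\tag{5}$$

In finite dimensions every cone of directions is regular. So is the union of the factors of a product $X=X_1\times\dots\times X_l$ of Banach spaces.

Denote by $\mathcal C(D)$ the class of continuous functions on $X$ which are convex on every line with direction in $D$. Convex, separately convex and rank-one convex continuous functions form classes of this type.

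For $x\in X$ and $w\in\operatorname{conv}D_1$ put

$$f_i^D(x;w)=\inf\Big\{\sum_k t_kf_i(x+v_k):\ w=\sum_k t_kv_k\Big\},$$

where the infimum is over finite convex combinations of vectors $v_k\in D_1$. Our constraint qualification is:

**(CQ$_D$)** For every $R>0$ there is $\alpha>0$ such that for every $x\in A\cap B(0,R)$ some $w\in\operatorname{conv}D_1$ satisfies $f_i^D(x;w)<-\alpha$ for $i=1,\dots,n$.

For $n=1$ it says that every feasible point can be moved along a direction of $D$ to a strictly feasible point, uniformly on bounded sets. Condition (CQ$_X$) always holds: take $w=(\theta-x)/(R+\|\theta\|+1)$.

A norm is *2-uniformly convex* if for some $\kappa>0$

$$\|x\|^2+\|y\|^2\ge2\|(x+y)/2\|^2+\kappa\|x-y\|^2\quad\text{for all }x,y.\tag{6}$$

This holds if and only if its modulus of convexity is bounded below by a positive multiple of $\epsilon^2$. It holds in Hilbert spaces and in $L^p$ for $1<p\le2$. For these facts see [2].

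**Theorem 2.1.** *Let $D$ be a cone of directions.*

*(i) If (CQ$_D$) holds, then the system is $\mathcal C(D)$-stable.*

*(ii) Assume that $D$ is regular, and that either $X$ has an equivalent 2-uniformly convex norm or $D$ is a finite union of linear subspaces. If (CQ$_D$) fails, then the system is $\mathcal C(D)$-fragile.*

In finite dimensions the criterion is pointwise. Put

$$\partial_Df_i(x)=\{p\in X^*: p(v)\le f_i(x+v)-f_i(x)\text{ for all }v\in D\}.$$

**Corollary 2.2.** *Let $\dim X<\infty$. Then (CQ$_D$) is equivalent to*

$$0\notin\operatorname{conv}\bigcup\{\partial_Df_i(x): f_i(x)=0\}\quad\text{for every }x\in A.\tag{7}$$

*Thus the system is $\mathcal C(D)$-stable if (7) holds and $\mathcal C(D)$-fragile otherwise.*

In the next two examples $X=\mathbb R^2$ and $D$ is the union of the coordinate axes. Then $\partial_Df_i(x)$ is the product of the two partial subdifferentials.

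**Example 2.3.** Let $f_1=2x_1-x_2$, $f_2=2x_2-x_1$ and $\theta=(-1,-1)$. This system is $\mathcal C(D)$-stable. The single constraint $f=\max\{f_1,f_2\}$ describes the same set. It is fragile, because $\partial_Df(0)=[-1,2]^2$.

**Example 2.4.** Let $f_1=\max\{x_1+x_2,\,2x_1+2x_2\}$, $f_2=-x_1-2x_2$ and $\theta=(-3,2)$. Wherever $f_1=0$ we have $\partial_Df_1=[1,2]^2$. Each constraint alone is stable. The pair is fragile, because $-\nabla f_2\in\partial_Df_1(0)$.

The assumption on the norm in Theorem 2.1 cannot be weakened.

**Theorem 2.5.** *If $X$ has no equivalent 2-uniformly convex norm, then there are a closed regular cone of directions $D$ and a Slater system with $n=1$ which violates (CQ$_D$) and is $\mathcal C(D)$-stable.*

## 3. Proofs of Theorem 2.1 and Corollary 2.2

We isolate two properties of a pair $(\mathcal G,D)$. They will be used again in Section 6.

**(P1)** For every convex $\varphi:X\to\mathbb R$ which is bounded on bounded sets, and all $M,\eta>0$, there is $r\in(0,1]$ with the following property. If $h\in\mathcal G$ and $|h-\varphi|\le r$ on $B(0,M+2)$, then

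$$h(y+sv)-h(y)\le s\big(\varphi(y+v)-\varphi(y)+\eta\big)$$

for all $y\in B(0,M+1)$, $v\in D_1$ and $s\in[0,r]$.

**(P2)** For every continuous sublinear $S:X\to\mathbb R$ with $S\ge0$ on $D$, and every $\epsilon>0$, there is $u\in\mathcal G$ which vanishes near $0$ and satisfies $u\le S+\epsilon(1+\|\cdot\|)$.

**Lemma 3.1.** *If (P1) and (CQ$_D$) hold, then the system is $\mathcal G$-stable.*

*Proof.* We adapt Robinson's step toward a Slater point [17], replacing the segment by a broken line which depends on the constraint.

Fix $M$ and $M_1$. Let $L$ be a Lipschitz constant of all $f_i$ on $B(0,M+2)$, and denote by $5\alpha$ the constant in (CQ$_D$) for $R=M$. Suppose that $x\in B(0,M)$ and $f(x)\le\xi$, where $\xi>0$. Then the segment $[x,\theta]$ contains a point of $A$ within distance $2M\xi/|f(\theta)|$ of $x$. Since $f_i^D(\cdot\,;w)$ is $L$-Lipschitz on $B(0,M)$, we can fix $\xi>0$ so small that every such $x$ admits $w\in\operatorname{conv}D_1$ with

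$$f_i^D(x;w)<-4\alpha,\qquad i=1,\dots,n.\tag{8}$$

Choose $r$ as in (P1) for $\eta=\alpha$ and all $f_i$. Decrease it so that

$$2Lr\le\alpha,\qquad3r\le\alpha,\qquad(\alpha+2)r\le\xi,\qquad2r<|f(\theta)|.$$

Let $g_i$ and $h_i$ satisfy (2), and put $g=\max_{1\le i\le n}g_i$. Then $\theta\in A'$. We claim that

$$x\in B(0,M),\ \ 0<g(x)\le\alpha r\quad\Longrightarrow\quad A'\cap B(x,g(x)/\alpha)\ne\emptyset.\tag{9}$$

For such $x$ we have $f(x)\le\xi$. Take $w$ as in (8) and put $s=g(x)/\alpha\le r$. Fix $i$ and a convex combination $w=\sum_kt_kv_k$ with $v_k\in D_1$ and $\sum_kt_kf_i(x+v_k)<-4\alpha$. Set $y_0=x$ and $y_k=y_{k-1}+st_kv_k$. Since $\|y_k-x\|\le s$, property (P1) gives

$$h_i(y_k)-h_i(y_{k-1})\le st_k\big(f_i(x+v_k)-f_i(x)+2Ls+\alpha\big).$$

Summing over $k$ and using (2), we obtain

$$g_i(x+sw)-g_i(x)\le s\big(-2\alpha-f_i(x)+r\big)\le-s\big(\alpha+g_i(x)\big).$$

Hence $g_i(x+sw)\le(1-s)g_i(x)-s\alpha\le g(x)-s\alpha=0$. The point $x+sw$ does not depend on $i$, so (9) follows.

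Put $\Lambda=\max\{(2MM_1+1)/(\alpha r),\,(M_1+1)/\alpha\}$, and let $\Psi(x)\le\inf\Psi+\epsilon$ with $\epsilon\in(0,1)$. Then $\Psi(x)<g_0(\theta)+1$. By (1) we have $\|x\|\le M$, and therefore $\Lambda g(x)^+\le2MM_1+1$. By (9), or trivially if $g(x)\le0$, there is $y\in A'$ with $\|y-x\|\le g(x)^+/\alpha$. Consequently

$$\inf\Psi\le g_0(y)\le g_0(x)+M_1\|y-x\|\le\Psi(x)-\|y-x\|.$$

Since $\inf\Psi\le\inf_{A'}g_0$, this implies (3). ∎

**Lemma 3.2.** *Let $D$ be regular and let (CQ$_D$) fail. Then there is $R\ge\|\theta\|$ with the following property. For every $\epsilon\in(0,|f(\theta)|)$ there are $x\in A\cap B(0,R)$, a nonempty set $I\subset\{1,\dots,n\}$, functionals $p_i\in X^*$ $(i\in I)$ and a unit vector $e$ such that*

$$p_i(v)\le f_i(x+v)+\epsilon\quad(v\in D_1,\ i\in I),\qquad 0\in\operatorname{conv}\{p_i:i\in I\},\tag{10}$$

$$p_i(e)\le0\quad(i\in I).\tag{11}$$

*Proof.* Let $R\ge\|\theta\|$ be a radius for which (CQ$_D$) fails. Let $L$ be a Lipschitz constant of all $f_i$ on $B(0,R+1)$, and let $0<\alpha<\beta/2$ with $\beta$ from (5). There is $x\in A\cap B(0,R)$ such that the functions $\phi_i=f_i^D(x;\cdot)$ satisfy $\max_i\phi_i\ge-\alpha^2$ on $\operatorname{conv}D_1$.

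These functions are convex, $\phi_i(0)\le0$ and $|\phi_i-f_i(x)|\le L$. Hence they are Lipschitz on $Y\cap B(0,\beta/2)$ with constant $C=4L/\beta$. By Ekeland's principle [8], some $w\in Y$ with $\|w\|\le\alpha$ minimizes $\max_i\phi_i+\alpha\|\cdot-w\|$ on that ball. The sum and maximum rules for continuous convex functions give a convex combination with positive coefficients

$$q=\sum_{i\in I}\mu_iq_i\in Y^*,\qquad\|q\|\le\alpha,\qquad q_i\in\partial\phi_i(w),\qquad\phi_i(w)\ge-\alpha^2.$$

Put $p_i=q_i-q$. Then $\sum_{i\in I}\mu_ip_i=0$, and for $v\in D_1$

$$f_i(x+v)\ge\phi_i(v)\ge-\alpha^2+q_i(v-w)\ge p_i(v)-\alpha^2-(C+1)\alpha.$$

Extend all but one of the $p_i$ to $X$, and extend the last by the relation $\sum_{i\in I}\mu_ip_i=0$. For small $\alpha$ we obtain (10).

If $\dim X=\infty$, take $e$ in the common kernel of the $p_i$. Suppose that $\dim X<\infty$. Choose $p_i^0\in\partial f_i(x)$ and put $p_i^t=(1-t)p_i^0+tp_i$ for $t\in[0,1]$. Taking $v=0$ in (10) gives $f_i(x)\ge-\epsilon$. Hence every $p_i^t$ satisfies the inequality in (10), and

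$$p_i^0(\theta-x)\le f_i(\theta)+\epsilon<0.$$

Thus the least $t^*$ with $0\in\operatorname{conv}\{p_i^{t^*}:i\in I\}$ is positive. For $t<t^*$, separation gives a unit vector $e_t$ with $p_i^t(e_t)<0$ for all $i\in I$. Replace $p_i$ by $p_i^{t^*}$, and let $e$ be a cluster point of $e_t$ as $t\uparrow t^*$. ∎

Call $\mathcal G$ *admissible* if it contains the continuous convex functions and is closed under three operations: translation of the argument, the maximum of two members, and addition of $p+c+t\|\cdot\|^2$ with $p\in X^*$, $c\in\mathbb R$, $t\ge0$. Clearly $\mathcal C(D)$ is admissible.

**Lemma 3.3.** *Let $\mathcal G$ be admissible, let $D$ be regular and let (P2) hold. If (CQ$_D$) fails, then the system is $\mathcal G$-fragile.*

*Proof.* Take $R$ from Lemma 3.2 and put $M=R+3$. For a small $\epsilon>0$ take $x,I,p_i,e$ from that lemma. For $i\in I$ set

$$\varphi_i(z)=f_i(x+z)-p_i(z),\qquad\Phi_i(z)=\varphi_i(z)+\epsilon(1+\|z\|).$$

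By (10), $\varphi_i\ge-\epsilon$ on $D_1$. Since $\varphi_i$ is convex and $\varphi_i(0)\le0$, it follows that $\varphi_i(v)\ge-\epsilon\|v\|$ for $v\in D\setminus D_1$. Thus $\Phi_i\ge0$ on $D$, and in particular $\Phi_i(0)\ge0$.

The function $S_i(z)=\inf_{t>0}\Phi_i(tz)/t$ lies between $\Phi_i$ and any subgradient of $\Phi_i$ at $0$. It is sublinear, continuous and nonnegative on $D$. Let $u_i$ be given by (P2) for $S_i$ and $\epsilon$. Define

$$g_i(x+z)=\max\{f_i(x+z)-\epsilon,\ p_i(z)+u_i(z)\}+\epsilon\|z\|^2\quad(i\in I),$$

and $g_i=f_i-\epsilon$ for $i\notin I$. All these functions belong to $\mathcal G$, and

$$-\epsilon\le(g_i-f_i)(x+z)\le2\epsilon(1+\|z\|)+\epsilon\|z\|^2.$$

So for small $\epsilon$ they are as close to $f_i$ on $B(0,M+2)$ as we wish, and $g_i(\theta)<0$.

There is $\rho\in(0,1)$ such that for $\|z\|\le\rho$

$$g_i(x+z)=p_i(z)+\epsilon\|z\|^2\quad(i\in I),\qquad g_i(x+z)<0\quad(i\notin I).\tag{12}$$

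By (10), $\max_{i\in I}p_i\ge0$. Hence $A'\cap B(x,\rho)=\{x\}$. Put

$$g_0(y)=(\|y\|-R-1)^+-\min\{1,\operatorname{dist}(y,A')\}.$$

Then $g_0\in\mathcal A(M,2)$ and $\inf_{A'}g_0=0$. By (11) and (12), for $0<t\le\rho/2$ the penalized function at $x+te$ is at most $-t+\lambda n\epsilon t^2$. This is negative for small $t$, which proves (4). ∎

To verify (P2) we need a slowly varying cutoff.

**Lemma 3.4.** *Let $m:(0,\infty)\to[0,\infty)$ be nonincreasing with $\int_0^1m=\infty$, and let $\rho>0$. There is a smooth $\omega:[0,\infty)\to[0,1]$ which vanishes near $0$, equals $1$ on $[\rho,\infty)$, and satisfies*

$$|\omega'(s)|+s|\omega''(s)|\le m(s),\qquad s>0.\tag{13}$$

*Proof.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. Put $C=\sup(|\chi'|+|\chi''|)$. The series $\sum_k2^{-k}m(2^{-k})$ diverges. Hence there are finitely many numbers $b_k\in[0,2^{-k}m(2^{-k})/C]$, with $2^{-k}\le\rho$, whose sum is $1$. Take $\omega(s)=\sum_kb_k\chi(2^ks)$. On $[2^{-k-1},2^{-k}]$ only the $k$-th term varies, so (13) holds. ∎

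**The basic construction.** Let $S$ and $\epsilon$ be as in (P2). Put $T=S+\epsilon\|\cdot\|$ and let $L>0$ be a Lipschitz constant of $T$. Take $\omega$ from Lemma 3.4, with $\rho=\epsilon/L$ and a function $m$ to be specified. Define

$$U(z)=\epsilon\|z\|+\max\{T(z),\ \omega(\|z\|)T(z)\}.\tag{14}$$

Thus the negative part of $T$ is switched off gradually as $z\to0$. We have

$$T+\epsilon\|\cdot\|\le U\le T+\epsilon\|\cdot\|+\epsilon.$$

Choose $\tau>0$ with $\omega=0$ on $[0,2\tau]$. On $B(0,2\tau)$ the function $U=\epsilon\|\cdot\|+T^+$ is convex. Put

$$u=(U-\epsilon\tau)^+\ \text{ on }B(0,2\tau),\qquad u=U-\epsilon\tau\ \text{ outside }B(0,\tau).$$

The two definitions agree on the overlap. The function $u$ is convex on $B(0,2\tau)$, vanishes near $0$, and satisfies $u\le U\le S+2\epsilon(1+\|\cdot\|)$. Therefore, for an admissible class $\mathcal G$ in which membership is a local property, *(P2) follows once we can choose $m$ so that $U\in\mathcal G$.*

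We will check this by touching $U$ from below. At a point $z$ with $T(z)\ge0$, the convex function $T+\epsilon\|\cdot\|$ touches $U$ from below, and hence so does an affine function. At a point $z$ with $T(z)<0$, choose $q\in\partial T(z)$. Then $q\le T$, $q(z)=T(z)$ and $\|q\|\le L$, so

$$\Gamma(y)=\epsilon\|y\|+\omega(\|y\|)q(y)\tag{15}$$

touches $U$ from below at $z$.

**Lemma 3.5.** *If $X$ has an equivalent 2-uniformly convex norm, or $D$ is a finite union of subspaces, then $(\mathcal C(D),D)$ has property (P2).*

*Proof.* Property (P2) is unchanged by passing to an equivalent norm. So in the first case we may assume (6). Put

$$\kappa_1=\kappa\epsilon^2/L^2,\qquad\gamma=\frac{\epsilon}{4L}\min\{1,\kappa_1\},\qquad m(s)=\gamma/s.$$

A continuous function on a line is convex if at every point it is touched locally from below by a $C^2$ function with nonnegative second derivative at that point. Indeed, otherwise its sum with some strictly convex quadratic polynomial would have a local maximum, which is impossible. It therefore suffices to find such a touching function for $t\mapsto\Gamma(z+tv)$ at $t=0$, when $T(z)<0$, $v\in D$ and $\|v\|=1$.

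For $b\ge0$ we have

$$\epsilon\le T(v)\le T(bz)+T(v-bz)\le L\|v-bz\|.$$

Applying this also to $-v$ gives $\|v-bz\|\ge\epsilon/L$ for all real $b$.

Let $s=\|z\|>0$. Choose $j\in X^*$ with $\|j\|=1$ and $j(z)=s$, and put $a=j(v)$. For small $|t|$ apply (6) to $z+tv$ and $(1+ta/s)z$. The functional $j$ equals $s+ta$ at both points, and their difference is $t(v-(a/s)z)$. Hence

$$\|z+tv\|\ge\nu(t):=\big((s+ta)^2+\kappa_1t^2\big)^{1/2}.$$

Here $\nu(0)=s$, $\nu'(0)=a$ and $\nu''(0)=\kappa_1/s$.

By (13), $\epsilon+\omega'(s)q(z)\ge\epsilon/2$. Thus $\epsilon\xi+\omega(\xi)y$ increases with $\xi$ for $(\xi,y)$ near $(s,q(z))$. It follows that

$$G(t)=\epsilon\nu(t)+\omega(\nu(t))q(z+tv)$$

touches $\Gamma(z+tv)$ from below at $t=0$. Finally,

$$G''(0)=\big(\epsilon+\omega'(s)q(z)\big)\frac{\kappa_1}{s}+a^2\omega''(s)q(z)+2a\omega'(s)q(v)\ge\frac{\epsilon\kappa_1/2-2L\gamma}{s}\ge0.$$

So $U\in\mathcal C(D)$, and the first case is proved.

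Now let $D=X_1\cup\dots\cup X_l$, where the $X_k$ are subspaces. By the Hahn–Banach theorem there are $q_k\in X^*$ with $q_k\le S$ and $q_k=0$ on $X_k$. The map $Q=(q_1,\dots,q_l):X\to\mathbb R^l$ sends $D$ into the union $D'$ of the coordinate hyperplanes. The sublinear function $S'(t)=\max_kt_k$ is nonnegative on $D'$, and $S'\circ Q\le S$. Apply the first case in Euclidean $\mathbb R^l$ to $D'$, $S'$ and $\epsilon/(1+\|Q\|)$. If $u'$ is the resulting function, then $u=u'\circ Q$ is as required. ∎

*Proof of Theorem 2.1.* For $h\in\mathcal C(D)$, $v\in D$ and $s\in[0,1]$ we have $h(y+sv)-h(y)\le s(h(y+v)-h(y))$. Hence (P1) holds with $r=\min\{1,\eta/2\}$, and (i) follows from Lemma 3.1. Part (ii) follows from Lemmas 3.3 and 3.5. ∎

*Proof of Corollary 2.2.* Suppose that (7) fails at $x$. Then $0$ is a convex combination of functionals $p_i\in\partial_Df_i(x)$ with $f_i(x)=0$. Since $f_i^D(x;w)\ge p_i(w)$ for these $i$, condition (CQ$_D$) fails.

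Conversely, let (CQ$_D$) fail, and apply Lemma 3.2 with $\epsilon\to0$. By (5) and (10), the restrictions $p_i|_Y$ are bounded. Pass to a subsequence along which $I$ is constant and the points $x$, these restrictions and the coefficients of the convex combination converge. In the limit we obtain $x\in A$ and $p_i\in Y^*$ satisfying (10) with $\epsilon=0$. Taking $v=0$ gives $f_i(x)=0$ for $i\in I$. By convexity the inequality in (10) then holds for all $v\in D$. Extending the functionals with positive coefficients to $X$ as in Lemma 3.2 shows that (7) fails. ∎

## 4. Proof of Theorem 2.5

Write $X=\mathbb Re\oplus Z$, where $Z$ is a closed hyperplane. Put

$$D=\{te+y:\ y\in Z,\ |t|\le\|y\|\},\qquad f_1(te+y)=t+\|y\|,\qquad\theta=-e.$$

The cone $D$ is closed. It is regular because it contains $Z$ and a line complementary to $Z$. Since $f_1(0)=0$ and $f_1\ge0$ on $D$, condition (CQ$_D$) fails. We show that $\mathcal C(D)=\mathcal C(X)$. Stability then follows from Theorem 2.1(i), applied to the cone $X$.

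Assume that some $h\in\mathcal C(D)$ is not convex. Then it is nonconvex on a line with direction $v=e+y_0$, where $y_0\in Z$ and $\|y_0\|<1$. Replace $h$ by $\int h(\cdot-tv)\chi(t)\,dt$, where $\chi$ is a smooth probability density supported sufficiently near $0$. The new function belongs to $\mathcal C(D)$ and is still nonconvex on that line. Its second derivative in the direction $v$ exists and is continuous on $X$. Hence there are $c>0$ and a ball about some point $z_0$ on which $h$ is bounded and this derivative is at most $-4c$.

For $b\in Z$ put $v_b=\|b\|v/2$. Both $b+v_b$ and $b-v_b$ belong to $D$. For $z$ near $z_0$ and small $b$ we therefore have

$$4h(z)\le\sum_{\pm,\pm}h(z\pm b\pm v_b)\le2h(z+b)+2h(z-b)-2c\|b\|^2.$$

So the even function $k(y)=h(z_0+y)+h(z_0-y)-2h(z_0)$ satisfies, on a ball of $Z$ about $0$,

$$k(y+b)+k(y-b)-2k(y)\ge2c\|b\|^2,\qquad k(y)\ge c\|y\|^2.\tag{16}$$

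The passage from such a function to a norm is familiar (compare [4]). Being convex and bounded near $0$, the function $k$ is $L$-Lipschitz on $Z\cap B(0,2\rho)$ for some $L,\rho>0$. The set

$$W=\{y\in Z\cap B(0,2\rho):k(y)\le c\rho^2\}\subset B(0,\rho)$$

is the unit ball of an equivalent norm $|\cdot|$ on $Z$. If $y\pm b\in W$, then (16) gives $k(y)\le c\rho^2-c\|b\|^2$. Hence $(1+\tau)y\in W$ for $\tau=\min\{1,c\|b\|^2/(L\rho)\}$, and so $1-|y|\ge\tau/2$.

Thus the modulus of convexity of $|\cdot|$ is at least quadratic, and $|\cdot|$ satisfies (6). So does the equivalent norm $(t^2+|y|^2)^{1/2}$ on $X$. This contradicts the hypothesis. ∎

## 5. An extension of Theorem 2.1 to conditions on the Hessian

From now on $X=\mathbb R^d$ with the Euclidean norm. Let $\mathcal P$ be the set of positive semidefinite matrices. For a unit vector $e$ put $\Pi_e=\mathrm{Id}-e\otimes e$. Let $F$ be a closed set of symmetric matrices such that

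$$0\in F,\qquad F+\mathcal P\subset F.\tag{17}$$

Denote by $\mathcal H(F)$ the class of continuous functions $h$ whose Hessian lies in $F$ in the viscosity sense. This means that $\nabla^2\phi(z)\in F$ whenever $\phi$ is $C^2$ near $z$ and $h-\phi$ has a local maximum at $z$. These are the continuous $F$-subharmonic functions of [10, 11]. For $h\in C^2$ the condition says that $\nabla^2h\in F$ everywhere.

We call $F$ *homogeneous* if $tF\subset F$ for all $t>0$. In that case only the directions of exact convexity matter. Put

$$D(F)=\{v:\langle Hv,v\rangle\ge0\text{ for all }H\in F\}.$$

**Theorem 5.1.** *Let $F$ be closed and homogeneous and satisfy (17). A Slater system is $\mathcal H(F)$-stable if (7) holds with $D=D(F)$, and $\mathcal H(F)$-fragile otherwise.*

**Corollary 5.2.** *Let $F$ be as in Theorem 5.1. All Slater systems are $\mathcal H(F)$-stable if and only if $F=\mathcal P$.*

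Indeed, $D(\mathcal P)=X$. If $F\ne\mathcal P$, then the closed cone $D(F)$ omits some unit vector $e$. Hence $\|\Pi_ev\|\ge c\|v\|$ on $D(F)$ for some $c>0$. The constraint $f_1(x)=\|\Pi_ex\|-c\langle x,e\rangle$, with $\theta=e$, violates (7) at $0$.

Without homogeneity, convexity can be relaxed by an amount which can be determined exactly. Suppose that $F$ is invariant under orthogonal conjugation, and set

$$\psi(t)=\sup\{\tau\ge0:\ t\Pi_e-\tau\,e\otimes e\in F\}\in[0,\infty],\qquad t\ge0.$$

This function is nondecreasing and does not depend on the unit vector $e$. It is the characteristic function of Harvey and Lawson [11], who showed that its behavior at $0$ governs the strong maximum principle. Here its behavior at infinity is decisive.

**Theorem 5.3.** *Let $F$ be closed and invariant under orthogonal conjugation and satisfy (17). If*

$$\int_1^\infty\frac{\psi(t)}{t^2}\,dt<\infty,\tag{18}$$

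*then every Slater system is $\mathcal H(F)$-stable. Otherwise every Slater system with $A\ne X$ is $\mathcal H(F)$-fragile.*

**Example 5.4.** Let $d\ge2$, and let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. The set

$$F=\{H:\lambda_{\min}(H)\ge-\psi(\lambda_{\max}(H)^+)\}$$

satisfies (17) and has characteristic function $\psi$. Condition (18) holds for $\psi(t)=t/\log^2(10+t)$. It fails for $\psi(t)=t/\log(10+t)$, and for $\psi(t)=\delta t$ however small $\delta>0$ is.

## 6. Proofs of Theorems 5.1 and 5.3

By the definition and (17), the class $\mathcal H(F)$ is admissible and membership in it is local. Moreover, a continuous function belongs to $\mathcal H(F)$ if at each point it is touched from below by a $C^2$ function whose Hessian at that point lies in $F$.

Thus, to verify (P2) by the construction (14), it suffices to arrange that $\nabla^2\Gamma(z)\in F$ whenever $T(z)<0$. Write $z=se$ with $s>0$ and $\|e\|=1$. By (15) and (13),

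$$\begin{aligned}\nabla^2\Gamma(z)&=\frac\epsilon s\Pi_e+q(z)\Big(\omega''(s)\,e\otimes e+\frac{\omega'(s)}s\Pi_e\Big)+\omega'(s)(e\otimes q+q\otimes e)\\&\ge\frac\epsilon s\Pi_e-3Lm(s)\,\mathrm{Id}.\end{aligned}\tag{19}$$

*Proof of Theorem 5.1.* Put $D=D(F)$. We first show that $\mathcal H(F)\subset\mathcal C(D)$. Suppose that $h\in\mathcal H(F)$ is not convex on a line $z+\mathbb Rv$, where $v\in D$ and $\|v\|=1$. Then there is a quadratic polynomial $\pi$ with $\pi''<0$ such that $h(z+tv)-\pi(t)$ is negative at the ends of an interval $[a,b]$ and positive somewhere inside. For large $k$, the function

$$h(z+tv+y)-\pi(t)-k\|y\|^2$$

is negative on the boundary of the cylinder given by $t\in[a,b]$, $y\perp v$, $\|y\|\le1$. It therefore has an interior maximum. This gives $\pi''\,v\otimes v+2k\Pi_v\in F$, contrary to $v\in D$. Stability under (7) now follows from Corollary 2.2.

For the converse we verify (P2). The compact set $E=\{e:\|e\|=1,\ T(e)\le0\}$ does not meet $D$. For $e\in E$ choose $H\in F$ with $\langle He,e\rangle<0$. For small $t>0$ the matrix $\Pi_e-tH$ is positive definite. Since $tH\in F$, it follows from (17) that $\Pi_e$ is an interior point of $F$. By compactness there is $b>0$ such that $\Pi_e-b\,\mathrm{Id}\in F$ for all $e\in E$.

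Take $m(s)=\epsilon b/(3Ls)$. By (19), (17) and homogeneity, $\nabla^2\Gamma(z)\in F$ whenever $T(z)<0$. So (P2) holds. If (7) fails, then (CQ$_D$) fails by Corollary 2.2, and Lemma 3.3 gives fragility. ∎

*Proof of Theorem 5.3.* Assume first that (18) fails. Put $\psi_1(t)=\min\{t,\psi(t)\}$. Then $\int_1^\infty\psi_1(t)t^{-2}dt=\infty$. This is clear if $\psi_1=\psi$ for large $t$. Otherwise there are arbitrarily large $t_0$ with $\psi_1(t_0)=t_0$, and the integral over $[t_0,\infty)$ is at least $1$ for each of them.

We may therefore use $m(s)=\psi_1(\epsilon/(2s))/(3L)$ in Lemma 3.4. With $t=\epsilon/(2s)$, inequality (19) gives

$$\nabla^2\Gamma(z)\ge2t\Pi_e-\psi_1(t)\,\mathrm{Id}\ge t\Pi_e-\psi_1(t)\,e\otimes e.$$

The last matrix belongs to $F$, because $F$ is closed and satisfies (17). Thus (P2) holds with $D=\{0\}$. If $A\ne X$, then $f$ vanishes at some point, so (CQ$_{\{0\}}$) fails. Lemma 3.3 gives fragility.

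Now assume (18). Since (CQ$_X$) holds, by Lemma 3.1 it suffices to prove (P1) with $D=X$. We compare $h$ with a tilted cone corrected by a concave radial term. Concave radial test functions are a standard tool for Lipschitz estimates of viscosity solutions; see [12] and, for background, [7].

Let $\varphi,M,\eta$ be given, and let $L>0$ be a Lipschitz constant of $\varphi$ on $B(0,M+2)$. Put

$$K=L^2/(2\eta),\qquad C=L+K+3\eta,\qquad b(s)=1+\frac2s\int_{s/2}^s\psi(C/t)\,dt.$$

By (18), $\psi$ is finite. The function $b$ is continuous and satisfies

$$\psi(C/s)<b(s)\le1+\psi(2C/s),\tag{20}$$

so it is integrable near $0$. Choose $\rho\in(0,1]$ with $\int_0^\rho b\le\eta$ and $2L\rho\le\eta$. Put

$$\zeta(s)=\int_0^s\!\!\int_t^\rho b(\xi)\,d\xi\,dt,\qquad r=\min\{\rho,\eta\rho/2\}.$$

On $(0,\rho)$ we have $0\le\zeta'\le\eta$ and $\zeta''=-b$.

Let $h\in\mathcal H(F)$ satisfy $|h-\varphi|\le r$ on $B(0,M+2)$. Let $y\in B(0,M+1)$ and $\|e\|=1$. Set

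$$a=\frac{\varphi(y+\rho e)-\varphi(y)}{\rho},\qquad\Phi(z)=(a+2\eta)\|z\|+K\big(\|z\|-\langle z,e\rangle\big)+\zeta(\|z\|).$$

We claim that

$$h(y+z)-h(y)\le\Phi(z)\quad\text{for }\|z\|\le\rho.\tag{21}$$

Equality holds at $z=0$. If $\|z\|=\rho$, then $\|z-\rho e\|^2=2\rho(\rho-\langle z,e\rangle)$, and hence $L\|z-\rho e\|\le\eta\rho+K(\rho-\langle z,e\rangle)$. Therefore

$$h(y+z)-h(y)\le a\rho+L\|z-\rho e\|+2r\le\Phi(z).$$

If (21) were false, $h(y+\cdot)-\Phi$ would have a local maximum at a point $z=se'$ with $0<s<\rho$ and $\|e'\|=1$. Then $\nabla^2\Phi(z)\in F$. Since

$$\nabla^2\Phi(z)\le(C/s)\Pi_{e'}-b(s)\,e'\otimes e',$$

this would imply $b(s)\le\psi(C/s)$, contrary to (20). So (21) holds.

Let $v=\|v\|e$ with $\|v\|\le1$, and let $0\le s\le r$. By (21),

$$h(y+sv)-h(y)\le s(a\|v\|+3\eta).$$

Moreover, $a\|v\|\le\varphi(y+v)-\varphi(y)+\eta$. This follows from convexity if $\|v\|\ge\rho$, and from $2L\rho\le\eta$ otherwise. We have obtained (P1) with $4\eta$ in place of $\eta$. Since $\eta$ is arbitrary, the proof is complete. ∎

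The last step of Lemma 3.1, from an error bound to an exact penalty, follows the classical argument of Clarke [6].
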